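\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{algorithm}{Learning algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\PR}[1]{\mathrm P\!\left[#1\right]}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Arbitrary Gaussian Mixtures in Wasserstein Distance\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a mixture of $k$ Gaussians in $\R^d$ with arbitrary unknown weights, means, and covariances. In total variation distance, this is believed to be impossible in time polynomial in both $k$ and $d$. We show that in Wasserstein distance there is a polynomial-time approximation scheme. Our algorithm runs in time $(k\log d)^{\poly(1/\eps)}d^{O(1)}$. It returns a Gaussian mixture to which the unknown one can be transported so that, outside an event of probability $\eps$, every point moves by at most $\eps$ times the radius of its own component. No assumptions on separation, rank, conditioning, or minimum weight are needed, and the data may contain any fraction of outliers. The main ingredient is an algorithm for list-decodable covariance estimation in trace norm whose running time, for fixed $\eps$, is polynomial in the dimension and in the inverse fraction of inliers.
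\end{abstract}

\section{Introduction}

Gaussian mixtures are a basic model for heterogeneous high-dimensional data. When the covariances are unrestricted, the model includes mixtures of factor analyzers, mixtures of linear regressions with Gaussian covariates, and Gaussian data near a union of subspaces. A mixture of $k$ Gaussians in $\R^d$ can be learned to total variation distance $\eps$ from $\tilde O(kd^2/\eps^2)$ samples \cite{ashtiani}. The search for efficient algorithms, begun in \cite{dasgupta}, has led to running times that are polynomial in $d$ for every fixed $k$ \cite{moitra,belkin,bakshi_robust}, but at least exponential in $k$. There is strong evidence that polynomial dependence on both parameters is unattainable in total variation distance \cite{dks,bruna,gupte}.

Chen, Kontonis, and Shah \cite{chen} ask for the best possible running time for learning general mixtures. They achieve $d^{\poly(k/\eps)}$ for well-conditioned mixtures, and they turn to Wasserstein distance to handle degenerate covariances \cite[Remark~2.2]{chen}. The hard instances of \cite{dks,bruna} differ from a single Gaussian in just one direction, so at constant relative accuracy they are no obstacle to learning in Wasserstein distance. This leaves open whether, in that distance, arbitrary mixtures can be learned in time polynomial in both $k$ and $d$.

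We formalize the question as follows. We are given independent samples from
\begin{equation}
P=w_0P_0+\sum_{\ell=1}^k w_\ell\,\N(\mu_\ell,\Sigma_\ell),
\label{eq:model}
\end{equation}
where the weights $w_\ell\ge0$ sum to one, the $\Sigma_\ell$ may be singular, and $P_0$ is an arbitrary distribution of outliers. Only $k$ is known. Let $X$ be a sample from $P$ and $L\in\{0,\dots,k\}$ its label. We want to find a distribution $Q$ such that $Y\sim Q$ can be coupled with $(L,X)$ to satisfy
\begin{equation}
\PR{L\ne0\ \text{ and }\ \|X-Y\|>\eps\sqrt{\tr\Sigma_L}}\le\eps .
\label{eq:goal}
\end{equation}
Here $\sqrt{\tr\Sigma_\ell}$ is the root mean square radius of the $\ell$th component. Criterion \eqref{eq:goal} makes sense without any bound on the parameters, and it yields the usual $2$-Wasserstein guarantee when they are bounded. Memorizing the data does not solve the problem: already for $P=\N(0,I)$ and small constant $\eps$, the empirical distribution needs $e^{\Omega(d)}$ samples to satisfy \eqref{eq:goal}.

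\paragraph*{Contributions:}
We achieve \eqref{eq:goal} for every distribution of the form \eqref{eq:model} in time $(k\log d)^{\poly(1/\eps)}d^{O(1)}$. The exponent of $d$ depends on neither $k$ nor $\eps$. The output is a Gaussian mixture, in general with more than $k$ components.

The result rests on a new algorithm for list-decodable covariance estimation. Suppose that an $\alpha$ fraction of the data is drawn from $\N(\mu,\Sigma)$ and the rest from an arbitrary distribution. In time $(\alpha^{-1}\log d)^{\poly(1/\eps)}d^{O(1)}$ we produce a short list, one member of which approximates $\Sigma$ to relative error $\eps$ in trace norm, outside a subspace of logarithmic dimension. The guarantee remains informative when $\alpha$ is exponentially small in the effective rank of $\Sigma$.

\paragraph*{Relation to previous work:}
Polynomial or quasi-polynomial dependence on $k$ is known under additional structure, such as separated means \cite{hopkins,kothari,liu} or spherical components \cite{dk,gatmiry}. Separated centered mixtures can be clustered in time $\poly(d)f(1/w_{\min})$, where $w_{\min}$ is the smallest weight \cite{anderson}. The Wasserstein loss in \cite{wu,doss} compares mixing measures rather than data distributions, and therefore defines a different problem. List-decodable estimation in high dimensions goes back to \cite{charikar}. The results closest to ours are those on subspace recovery \cite{raghavendra,bakshi_list} and covariance estimation \cite{ivkov,dklpp}, which we discuss in Section~\ref{sec:comp}.

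We use several known techniques. Selecting data points by their correlation with a given data point is the basis of thresholding-based subspace clustering \cite{heckel}, and representing one data point by the others through a convex program is the basis of sparse subspace clustering \cite{elhamifar}. Our local covariances combine smooth versions of these two operations. We analyze them by Gaussian integration by parts \cite{stein} and feed them into matrix exponentiated gradient updates \cite{tsuda}. The final estimate is a kernel density estimate with a different covariance at each data point, a form used in \cite{vincent}.

\paragraph*{Outline of the paper:}
Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:mix} states its guarantee for mixtures, and Section~\ref{sec:list} treats list-decodable covariance estimation. Section~\ref{sec:comp} compares the results with other algorithms and with hardness results. The appendices contain the proofs.

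\paragraph*{Notation:}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the semidefinite order. Projectors are orthogonal, and $\Pi_V$ is the projector with \emph{kernel} $V$. For $\Sigma\succeq0$, the matrix $\Sigma_{\le r}$ keeps the $r$ largest eigenvalues of $\Sigma$ and sets the others to zero. $W_2$ is the $2$-Wasserstein distance, $[N]=\{1,\dots,N\}$, and $\Lambda=\log(ed)$. The letter $c$ stands for positive numerical constants that may change between occurrences, while $c_0,c_1,c_2$ are fixed numerical constants.

We say that $P$ \emph{contains} a distribution $G$ \emph{with weight} $\alpha$ if $P-\alpha G$ is a nonnegative measure. A sample from $P$ is then, with probability $\alpha$, an \emph{inlier} drawn from $G$. Containment is preserved under linear maps. Running times count samples and operations on real numbers, with elementary functions and spectral decompositions treated as exact.

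\section{The learning algorithm}\label{sec:alg}

The algorithm first builds a list of candidates. A candidate $(m,V,M)$ asserts that some component has mean close to $m$ and, on the orthogonal complement of the low-dimensional subspace $V$, covariance close to $M$. The pairs $(V,M)$ come from the list-decoding algorithm of Theorem~\ref{thm:list} below. Each data point then selects a candidate, keeps a few of its own coordinates, and has the remaining ones replaced by Gaussian noise.

\begin{algorithm}
Given $k$ and $\eps\in(0,1/2]$, set $\delta=(\eps/c_0)^{16}$ and $\alpha=\delta/k$, where $c_0$ is sufficiently large.

\medskip\noindent{\bf Step 1:} Run the algorithm of Theorem~\ref{thm:list} with weight $\alpha$ and accuracy $\delta^2$. With $t=\lceil2/\delta\rceil$, form $\lceil2\alpha^{-t}\log(1/\delta)\rceil$ averages of $t$ fresh samples each. Let $(m_j,V_j,M_j)$, $j\in[N]$, be all combinations of an average and a pair.

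\medskip\noindent{\bf Step 2:} Set $r_0=\lceil\max\{\max_j\dim V_j,\ \log(2N)/\delta\}\rceil$ and $r_1=4r_0+\lceil4r_0/\delta\rceil$. For each $j$, take an orthonormal eigenbasis of $M_j$ in $V_j^\perp$ and discard its $r_1$ leading vectors. Let $\Gamma_j$ project onto the span of those that remain, if any, and set $T_j=\Gamma_jM_j$.

\medskip\noindent{\bf Step 3:} For $i,j\in[N]$, let $\Pi_{ij}$ be the projector with kernel $V_i+V_j+\mathrm{span}(m_i-m_j)$. Let $\Pi_{ij}^{+}$ and $\Pi_{ij}^-$ be the positive and negative spectral projectors of $\Pi_{ij}(M_i-M_j)\Pi_{ij}$. Define
\[
D_j(x)=\max_{\Pi\in\{\Gamma_j\}\cup\{\Pi^\pm_{ij}\colon i\in[N]\}}\Big|\,\|\Pi(x-m_j)\|-\sqrt{\tr(\Pi M_j)}\,\Big|,
\]
and let $\hat\jmath(x)$ be the smallest index that minimizes $D_j(x)$.

\medskip\noindent{\bf Step 4:} Draw $n=\lceil2kN(5/\delta)^{r_0+r_1}/\delta^2\rceil$ fresh samples $x_1,\dots,x_n$ and return
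\[
Q=\frac1n\sum_{i=1}^nK_{x_i},\qquad\text{where } K_x=\N\big(x-\Gamma_j(x-m_j),\,T_j\big)\text{ with }j=\hat\jmath(x).
\]
\end{algorithm}

The kernel $K_x$ depends on $x$ only through $\hat\jmath(x)$ and at most $r_0+r_1$ coordinates. For fixed $\eps$, this number is logarithmic in $k\Lambda$, so polynomially many samples suffice in Step~4. Most of the work lies in finding the candidates.

\subsection{Local covariances}

We extract information about covariances with the following operation.

\begin{definition}\label{def:local}
Let $z_1,\dots,z_n$ be data points, $b>0$ a radius, and $\tau>0$ a regularizer. Replace each $z_i$ with $\|z_i\|>b$ by $0$, and set $z_0=0$. For a vector $\xi$, called the probe, let $v$ be the maximizer in
\begin{equation}
\Phi(\xi)=\max_v\ \ip v\xi-\frac\tau2\|v\|^2-\log\Big(\frac1{n+1}\sum_{i=0}^ne^{\ip v{z_i}}\Big).
\label{eq:phi}
\end{equation}
The local covariance $C(\xi)$ is the covariance matrix of $z_0,\dots,z_n$ under weights proportional to $e^{\ip v{z_i}}$.
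\end{definition}

The probe will be a multiple of one further data point. By the optimality condition, $\tau v$ is the difference between $\xi$ and the weighted mean of the data. The weights thus favor points that correlate with the part of the probe not yet explained.

The function $\Phi$ is the Legendre transform of a smooth function that vanishes at $0$ and has Hessian $C+\tau I$. Hence $\Phi$ is smooth and convex, and
\begin{equation}
\Phi\ge0,\qquad \nabla^2\Phi(\xi)=(C(\xi)+\tau I)^{-1},\qquad \tr C(\xi)\le b^2 .
\label{eq:basic}
\end{equation}

To see why this is useful, suppose that the data contains $\N(0,\Sigma)$ with weight $e^{-h}$. Reweighting the inliers alone shows that $\Phi(\xi)$ is at most about $h+\frac12\xi^T(\Sigma+\tau I)^{-1}\xi$, whatever the other points are. If the probe is a multiple of an inlier, Gaussian integration by parts turns this bound on $\Phi$ into a bound on $\E\tr(\Sigma(C+\tau I)^{-1})$. So $C$ must be large where $\Sigma$ is large, while its bounded trace prevents it from being large everywhere. The argument does not require the heavily weighted points to be inliers, which is why no separation is needed.

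We treat the maximizer in \eqref{eq:phi} as exact. The problem is strongly concave with condition number at most $1+b^2/\tau$, which is polynomial in all our applications, and $C$ is $cb^3$-Lipschitz in $v$. Gradient descent therefore computes $C$ to exponentially small error in polynomial time. The two estimates in which this error matters, Lemmas~\ref{lem:cover} and~\ref{lem:single}, have enough slack to absorb it.

\subsection{From local covariances to candidates}

One local covariance carries limited information when the eigenvalues of $\Sigma$ are spread over many scales. We therefore improve an estimate $M$ in rounds. In each round we whiten the data within bands of the spectrum of $M$, and use local covariances to find a direction that decreases the relative entropy between the matrices $\Sigma$ and $M$.

Up to $\poly(1/\eps)\log d$ rounds are needed, each with a new inlier as its probe. Guessing all these inliers would take quasi-polynomial time. We avoid this by pruning the list of estimates after every round. Pruning relies on scores of individual samples, which need not concentrate. We restore concentration by mixing every estimate with a crude one that already covers the large eigenvalues of $\Sigma$. Appendix~\ref{app:flat} gives the details.

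\section{Performance results for mixtures}\label{sec:mix}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2]$ and let $P$ be any distribution of the form \eqref{eq:model}. The learning algorithm runs in time
\[
(2k\log(ed))^{(1/\eps)^{c_1}}\,d^{\,c_1}.
\]
With probability at least $1-\eps$, its output $Q$ admits a coupling that satisfies \eqref{eq:goal}.
\end{theorem}

Theorem~\ref{thm:main} imposes no relation between $k$ and $d$. The components may overlap, be concentric, have different ranks, and have radii of different orders of magnitude. Each is learned at its own scale. If the components are bounded, we obtain the following more familiar statement.

\begin{corollary}\label{cor:w2}
Suppose that $w_0=0$ and $\|\mu_\ell\|^2+\tr\Sigma_\ell\le1$ for all $\ell$. In time $(2k\log(ed))^{\poly(1/\eps)}d^{O(1)}$ one can construct a sampler for a distribution $Q'$ such that $W_2(P,Q')\le\eps$ with probability at least $1-\eps$.
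\end{corollary}

For example, if $\Sigma_\ell\preceq I$ and $\|\mu_\ell\|^2\le d$, rescaling Corollary~\ref{cor:w2} gives an arbitrarily small constant mean square error per coordinate in polynomial time.

\section{List-decodable covariance estimation}\label{sec:list}

From the viewpoint of one component, all the others are outliers. The next theorem, which supplies Step~1, therefore concerns a single Gaussian hidden in an arbitrary distribution.

\begin{theorem}\label{thm:list}
Let $\alpha\in(0,1]$, $\eps\in(0,1/2]$, and $h=\log(e\Lambda/(\alpha\eps))$. There is an algorithm that runs in time $e^{h/\eps^{c_2}}d^{\,c_2}$ and returns at most $e^{c_2h}$ pairs $(V,M)$, where $V$ is a subspace with $\dim V\le h/\eps^{c_2}$ and $M\succeq0$ vanishes on $V$. If $P$ contains $\N(\mu,\Sigma)$ with weight $\alpha$, then with probability at least $1-\eps$ one of the pairs satisfies
\begin{equation}
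\|\Pi_V\Sigma\Pi_V-M\|_1\le\eps\tr\Sigma
\qquad\text{and}\qquad
\|M\|\le\frac{\eps}{h}\tr\Sigma .
\label{eq:list}
\end{equation}
\end{theorem}

The subspace $V$ can be ignored when the effective rank $\tr\Sigma/\|\Sigma\|$ is large compared with its dimension.

\begin{corollary}\label{cor:list}
The matrix $M$ in \eqref{eq:list} satisfies $\|M-\Sigma\|_1\le\eps\tr\Sigma+2h\eps^{-c_2}\|\Sigma\|$.
\end{corollary}

Some exception for small effective rank is unavoidable. For $\alpha=2^{-d/2}$, the distribution $\N(0,I)$ contains with weight $\alpha$ every $\N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq I$. By a volume estimate, covering these matrices to small constant relative error takes $e^{\Omega(d^2)}$ list elements, which is superpolynomial in $1/\alpha$.

\section{Comparison with other algorithms and hardness results}\label{sec:comp}

The algorithms of \cite{moitra,bakshi_robust,chen} give guarantees in total variation distance and need time at least exponential in $k$, even at constant accuracy. The same is true of the Wasserstein guarantee in \cite[Remark~2.2]{chen}. To our knowledge, Theorem~\ref{thm:main} gives the first algorithm for unrestricted mixtures that attains every constant relative Wasserstein error in time polynomial in both $k$ and $d$.

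The dependence on $1/\eps$ is unlikely to be polynomial for any algorithm. Suppose that $w_0=0$, $\tr\Sigma_\ell\le1$, and $\Sigma_\ell\succeq sI$ for all $\ell$. If $Q$ satisfies \eqref{eq:goal}, then $Q*\N(0,\eps I)$ is within total variation distance $2\sqrt\eps$ of $P*\N(0,\eps I)$, which is within $c\sqrt d\,\eps/s$ of $P$. Running time $\poly(k,d,1/\eps)$ would thus give polynomial-time density estimation for polynomially conditioned mixtures. By \cite{bruna}, this would imply polynomial-time quantum algorithms for worst-case lattice problems.

For list-decodable covariance estimation, the algorithm of \cite{ivkov} takes time $d^{\poly(1/\alpha)}$. In time $\poly(d/\alpha)$, the algorithm of \cite{dklpp} attains relative Frobenius error $O(\alpha^{-4}\log(1/\alpha))$, and that of \cite{bakshi_list} attains Frobenius error $O(1/\alpha)$ when $\Sigma$ is a projector. For a projector of rank $r$, these two bounds are informative only if $1/\alpha$ is at most a fractional power of $r$. Corollary~\ref{cor:list} gives error $2\eps r$ in trace norm as soon as $r\ge2h\eps^{-c_2-1}$, which allows $1/\alpha$ to be exponential in $r$. On the other hand, those algorithms are more accurate for constant $\alpha$, return shorter lists, and tolerate outliers chosen after the inliers have been seen. Our outliers are independent draws from a fixed distribution. We also note that the constants $c_1$ and $c_2$ are large, and we have not tried to optimize them.

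\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:w2}}

The standard facts (F1)--(F6) used below are stated in Appendix~\ref{app:supp}.

Let $h=\log(e\Lambda/(\alpha\delta^2))$. By Theorem~\ref{thm:list}, we have $\log(2N)\le ch/\delta$ and $r_0+r_1\le h/\delta^{c}$, which gives the running time. Correctness rests on the next lemma. It says that resampling nearly preserves every Gaussian for which the list has a good candidate, even though data points may select other candidates.

\begin{lemma}\label{lem:resample}
Fix the outcome of Step 1. Let $\sigma>0$ and $\tr\Sigma\le\sigma^2$, and suppose that a candidate, indexed by $*$, satisfies
\begin{equation}
\|m_*-\mu\|^2\le\delta\sigma^2,\qquad
\|\Pi_{V_*}\Sigma\Pi_{V_*}-M_*\|_1\le\delta\sigma^2,\qquad
\|M_*\|\le\delta^2\sigma^2/h .
\label{eq:served}
\end{equation}
Let $X\sim\N(\mu,\Sigma)$ and, given $X$, let $Y\sim K_X$. Then the squared $W_2$ distance between the laws of $X$ and $Y$ is at most $c\delta^{1/4}\sigma^2$.
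\end{lemma}

Set $\sigma_\ell^2=\tr\Sigma_\ell$, and call component $\ell$ served if some candidate satisfies \eqref{eq:served} for $(\mu_\ell,\Sigma_\ell,\sigma_\ell)$. The conclusion of Lemma~\ref{lem:resample} extends to $\sigma_\ell=0$ by letting $\sigma\to0$.

Suppose that $w_\ell\ge\alpha$. An average in Step~1 consists only of samples from component $\ell$ with probability at least $\alpha^t$. In that case it satisfies the first condition in \eqref{eq:served} with probability at least $1/2$, by Markov's inequality. Together with Theorem~\ref{thm:list}, this shows that $\ell$ is served with probability at least $1-2\delta$. The components with $w_\ell<\alpha$ have total weight at most $\delta$. The expected total weight of the unserved Gaussian components is therefore at most $3\delta$.

We apply Lemma~\ref{lem:resample} to each served component, and use arbitrary couplings for the other labels. This gives random variables $(L,X,X',Y')$ such that $(L,X')$ has the same law as $(L,X)$, the law of $Y'$ given $(L,X')$ is $K_{X'}$, and
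\[
\PR{L\text{ is served and }\|X-Y'\|>\eps\sigma_L/2}\le c\delta^{1/4}/\eps^2 .
\]

Next we replace $X'$ by one of the samples drawn in Step~4. We partition the labelled points $(\ell,x)$ into cells. One exceptional cell holds all points with $\ell=0$ or $\|x-\mu_\ell\|>\sigma_\ell/\sqrt\delta$. The probability that $L\ne0$ and $(L,X')$ lies in this cell is at most $\delta$. The other points are sorted first by $\ell$ and $j=\hat\jmath(x)$. The vector $(I-\Gamma_j)(x-\mu_\ell)$ then lies in a ball of radius $\sigma_\ell/\sqrt\delta$ and dimension at most $r_0+r_1$. We split this ball into at most $(5/\delta)^{r_0+r_1}$ pieces of diameter at most $\sqrt\delta\sigma_\ell$, and sort the points by piece. The kernels of two points in the same ordinary cell are translates of each other by at most $\sqrt\delta\sigma_\ell\le\eps\sigma_\ell/2$.

There are at most $\delta^2n$ cells. Hence the expected total variation distance between their probabilities and their empirical frequencies in Step~4 is at most $\delta$. Choose an index $i$, uniform on $[n]$ and conditionally independent of $(X,Y')$ given $(L,X')$, so that the cells of the $i$th labelled sample and of $(L,X')$ are maximally coupled. If they are the same ordinary cell, obtain $Y\sim K_{x_i}$ by translating $Y'$. Otherwise draw $Y\sim K_{x_i}$ afresh.

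Then $Y\sim Q$. The left side of \eqref{eq:goal}, averaged over the run of the algorithm, is at most $5\delta+c\delta^{1/4}/\eps^2$, which is at most $\eps^2$ for large $c_0$. Markov's inequality completes the proof of Theorem~\ref{thm:main}.

For Corollary~\ref{cor:w2}, let $\pi$ be the nearest-point map onto the ball of radius $\eps^{-1/4}$ about the origin, and let $Q'$ be the law of $\pi(Y)$. By (F1), $\E\|X\|^4\le3$, so $\E\|X-\pi(X)\|^2\le3\sqrt\eps$. By \eqref{eq:goal}, $\E\|\pi(X)-\pi(Y)\|^2\le\eps^2+4\sqrt\eps$. Thus $W_2(P,Q')\le4\eps^{1/4}$, and it remains to replace $\eps$ by $(\eps/4)^4$.

\subsection{Proof of Lemma~\ref{lem:resample}}

By scaling the data and the candidates, we may take $\sigma=1$. Write $X=\mu+\Sigma^{1/2}g$ with $g\sim\N(0,I)$, and set $J=\hat\jmath(X)$ and $D_j=D_j(X)$.

\paragraph*{Step 1, the selected covariance is nearly correct:}
By \eqref{eq:served} and (F6), there is a coupling with $G\sim\N(0,M_*)$ such that $\E\|\Pi_{V_*}(X-m_*)-G\|^2\le2\delta$. Every projector in the definition of $D_*$ vanishes on $V_*$. So (F4) gives
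\[
\E D_*^2\le c\delta+c\|M_*\|\log(2N)\le c\delta .
\]
Define the deterministic numbers $\Delta_j=\|\Pi_{*j}(M_j-M_*)\Pi_{*j}\|_1$. Both projectors $\Pi=\Pi^\pm_{*j}$ occur in the definitions of $D_j$ and $D_*$, and both satisfy $\Pi m_j=\Pi m_*$. Hence $\sqrt{\tr(\Pi M_j)}$ and $\sqrt{\tr(\Pi M_*)}$ differ by at most $D_j+D_*$. Since $D_J\le D_*$ and $\tr M_*\le2$, we get $\Delta_J\le8D_*(D_*+\sqrt2)$. Therefore $\E\Delta_J\le c\sqrt\delta$.

\paragraph*{Step 2, splitting off an independent part of $X$:}
Fix $j$. Let $U$ be the sum of the kernel of $\Pi_{*j}$ and the span of the $\min\{r_0,d\}$ leading eigenvectors of $\Sigma$, and put $\Pi=\Pi_U$. Then
\[
\dim U\le4r_0,\qquad\|\Pi\Sigma\Pi\|\le1/r_0,\qquad\|\Pi(M_j-\Sigma)\Pi\|_1\le\Delta_j+\delta .
\]
The norm $\|T_j\|$ is the $(r_1+1)$st eigenvalue of $M_j$, or zero. By interlacing,
\begin{equation}
\|T_j\|\le\frac{\tr(\Pi M_j\Pi)}{r_1-4r_0}\le\frac{\delta(2+\Delta_j)}{4r_0}.
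\label{eq:tail}
\end{equation}
By polar decomposition and (F6), there is an orthogonal matrix $O$ with
\begin{equation}
\|\Pi M_j^{1/2}-\Pi\Sigma^{1/2}O\|_F^2\le\Delta_j+\delta .
\label{eq:polar}
\end{equation}
Let $E$ project onto the intersection of the range of $\Gamma_j$ with the kernel of $(I-\Pi)\Sigma^{1/2}O$. Then $\Gamma_j-E$ has rank at most $4r_0$. Set $B_j=\Sigma^{1/2}OE$. By construction $B_j=\Pi B_j$, so $\|B_j\|^2\le1/r_0$. Also $\|B_j\|_F\le1$. We have
\[
T_j^{1/2}-B_j=T_j^{1/2}(\Gamma_j-E)+(I-\Pi)T_j^{1/2}E+\Pi(M_j^{1/2}-\Sigma^{1/2}O)E .
\]
The first two terms have rank at most $4r_0$. By \eqref{eq:tail} and \eqref{eq:polar}, the number $b_j=\|T_j^{1/2}-B_j\|_F$ satisfies $b_j^2\le c(\Delta_j+\delta)$. Hence $\E b_J^2\le c\sqrt\delta$.

Finally, set $Z_j=\Sigma^{1/2}OEO^Tg$ and $X_j=X-Z_j$. Since $OEO^T$ is a projector, $Z_j\sim\N(0,B_jB_j^T)$ is independent of $X_j$.

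\paragraph*{Step 3, the center of $K_X$ is close to $X_J$:}
Put $y_j=\Gamma_j(X_j-m_j)$ and $z_j=\Gamma_jZ_j$. The center of $K_X$ equals $X_J+(Z_J-z_J)-y_J$. Let $\omega$ be the maximum over $j\in[N]$ of the three quantities
\[
\big|\|z_j\|-\|\Gamma_jB_j\|_F\big|,\qquad
\big|\|Z_j-z_j\|-\|(I-\Gamma_j)B_j\|_F\big|,\qquad
|\ip{y_j}{z_j}|/\|y_j\|,
\]
where $0/0=0$. Given $y_j$, the last is the modulus of a centered Gaussian of variance at most $1/r_0$. By (F4), $\E\omega^2\le c\log(2N)/r_0\le c\delta$.

Since $\Gamma_jT_j^{1/2}=T_j^{1/2}$, we have $\|Z_j-z_j\|\le b_j+\omega$ and $\sqrt{\tr T_j}\le\|z_j\|+b_j+\omega$. The term of $D_J$ that corresponds to $\Gamma_J$ now gives
\[
\|y_J+z_J\|\le\sqrt{\tr T_J}+D_*\le\|z_J\|+s,\qquad\text{where } s=D_*+b_J+\omega .
\]
On the other hand,
\[
\|y_J+z_J\|^2\ge\|y_J\|^2-2\omega\|y_J\|+\|z_J\|^2\ge\tfrac12\|y_J\|^2-2\omega^2+\|z_J\|^2 .
\]
With $\|z_J\|\le1+\omega$, these inequalities yield $\|y_J\|^2\le4\omega^2+2s(s+2+2\omega)$. As $\E s^2\le c\sqrt\delta$, the mean square distance between the center of $K_X$ and $X_J$ is at most $c\delta^{1/4}$.

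\paragraph*{Step 4, resampling:}
Let $g'\sim\N(0,I)$ be independent of $X$, and realize $Y$ as the center of $K_X$ plus $T_J^{1/2}g'$. By Steps~2 and~3,
\[
\E\|Y-(X_J+B_Jg')\|^2\le c\delta^{1/4}.
\]
It remains to compare the laws of $X_J+B_Jg'$ and $X=X_J+Z_J$. Let $p_j(y)=\PR{\hat\jmath(y+Z_j)=j}$. Given $J=j$ and $X_j=y$, the law of $Z_j$ is $\N(0,B_jB_j^T)$ conditioned on a set of measure $p_j(y)$. By (F5) and the concavity of $p\mapsto p\log(1/p)$, the squared $W_2$ distance between the two laws is at most
\[
\frac2{r_0}\sum_{j=1}^N\E\Big[p_j(X_j)\log\frac1{p_j(X_j)}\Big]
\le\frac2{r_0}\sum_{j=1}^N\PR{J=j}\log\frac1{\PR{J=j}}
\le\frac{2\log N}{r_0}\le2\delta .
\]
The lemma follows from the triangle inequality.

\section{Proof of Theorem~\ref{thm:list} and Corollary~\ref{cor:list}}

We project out the large eigenvalues of $\Sigma$ and then estimate what is left. The first task is handled by the following lemma, proved in Appendix~\ref{app:local}.

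\begin{lemma}\label{lem:cover}
Let $h\ge1$ and $\tau>0$, and let $P$ contain $\N(0,\Sigma)$ with weight $e^{-h}$, where $\tr\Sigma\le1$. Let $C$ be the local covariance of $\lceil4e^{5h}/\tau\rceil$ samples from $P$ with radius $2$, regularizer $\tau$, and probe $\sqrt{h\tau}\,x$, where $x\sim\N(0,\Sigma)$ is independent of the samples. Then $R=\tau(C+\tau I)^{-1}$ satisfies, for every integer $r\ge1$,
\[
\E\tr(\Sigma_{\le r}R)\le8\sqrt{\tau(r+h)} .
\]
\end{lemma}

The second task is handled by the following proposition, proved in Appendix~\ref{app:flat}.

\begin{proposition}\label{prop:flat}
Let $\eps\in(0,1/2]$ and $h\ge\log(e\Lambda/\eps)$. There are an explicit $\lambda\in[\eps^c/h,\,\eps/h]$ and an algorithm that runs in time $e^{h/\eps^c}d^c$ and returns at most $e^{ch}$ matrices $M$ with $0\preceq M\preceq\lambda I$. If $P$ contains $\N(0,\Sigma)$ with weight $e^{-h}$, where $\tr\Sigma\le1$ and $\Sigma\preceq\lambda I$, then with probability at least $0.9$ one of them satisfies $\|M-\Sigma\|_1\le\eps$.
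\end{proposition}

We always include the pair $(\{0\},0)$ in the list, which settles the case $\Sigma=0$. We replace the samples by differences $(z-z')/\sqrt2$ of independent samples. Their distribution contains $\N(0,\Sigma)$ with weight $\alpha^2\ge e^{-2h}$. Let $\eps'=\eps/100$. Since $4h\ge\log(e\Lambda/\eps')$, Proposition~\ref{prop:flat} applies with parameters $(\eps',4h)$. With the corresponding $\lambda$, set
\[
r=\lceil1/\lambda\rceil,\qquad\theta=h\lambda\le\eps',\qquad\tau=\frac{\theta^2}{1024(r+2h)} .
\]
A trial consists of three steps, each with fresh samples.

\paragraph*{Step 1, scale:}
Draw a sample $x$, abandon the trial if $x=0$, and divide all further samples by $\sqrt2\|x\|$. If $x$ is an inlier, then $\|x\|^2/\tr\Sigma\in[1/2,24]$ with probability at least $1/12-1/24$, by (F1) and the Paley--Zygmund and Markov inequalities. We condition on this event and keep the name $\Sigma$ for the rescaled covariance, so that $1/48\le\tr\Sigma\le1$.

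\paragraph*{Step 2, project:}
Compute $C$ as in Lemma~\ref{lem:cover}, with $2h$ in place of $h$ and a new sample as $x$. Let $V$ be spanned by the eigenvectors of $C$ with eigenvalue above $\tau$. By \eqref{eq:basic}, $\dim V\le4/\tau\le h/\eps^c$. Moreover, $\Pi_V\preceq2R$. If $x$ is an inlier, Lemma~\ref{lem:cover} gives $\E\tr(\Sigma_{\le r}\Pi_V)\le\theta/2$. So $\tr(\Sigma_{\le r}\Pi_V)\le\theta$ with probability at least $1/2$, and we condition on this event too.

\paragraph*{Step 3, estimate:}
Let $\Sigma'=\Pi_V\Sigma\Pi_V$ have eigenvalues $s_i$, and obtain $\Sigma''$ by replacing them with $\min\{s_i,\lambda\}$. Since $\Sigma'\preceq\lambda I+\Pi_V\Sigma_{\le r}\Pi_V$, Weyl's inequality gives
\[
\|\Sigma'-\Sigma''\|_1=\sum_i(s_i-\lambda)_+\le\theta .
\]
Comparing densities shows that $\N(0,\Sigma')$ contains $\N(0,\Sigma'')$ with weight
\[
\prod_{i\colon s_i>\lambda}(\lambda/s_i)^{1/2}\ge e^{-\theta/(2\lambda)}=e^{-h/2}.
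\]
The samples projected by $\Pi_V$ therefore contain $\N(0,\Sigma'')$ with weight $e^{-4h}$. We run the algorithm of Proposition~\ref{prop:flat} on them and replace each output $M$ by $\Pi_VM\Pi_V$. With probability at least $0.9$, one of the resulting matrices satisfies
\[
\|M-\Sigma'\|_1\le2\eps'\le\eps\tr\Sigma
\qquad\text{and}\qquad
\|M\|\le\lambda\le(\eps/h)\tr\Sigma .
\]
We undo the scaling and add all pairs $(V,M)$ to the list.

\medskip
A trial succeeds with probability at least $(\alpha^2/24)(\alpha^2/2)\cdot0.9$. Thus $e^{ch}$ independent trials succeed with probability at least $1-\eps$, which proves Theorem~\ref{thm:list}.

Corollary~\ref{cor:list} follows from the identity $\Sigma-\Pi_V\Sigma\Pi_V=(I-\Pi_V)\Sigma+\Pi_V\Sigma(I-\Pi_V)$. Each term on the right has rank at most $\dim V$ and norm at most $\|\Sigma\|$.

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

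The following parameters are local to this appendix:
\begin{gather*}
\alpha=e^{-h},\qquad\beta=\Big(\frac\eps8\Big)^2,\qquad
\sqrt\delta=\frac{\beta^2}{45}\Big(\frac\eps{20}\Big)^2,\qquad
\eta=\frac{\delta^{3/2}}2,\qquad\zeta=\frac{\eta^2}{26},\\
N_0=\frac{4(\Lambda+1)}{\alpha\zeta},\qquad u=\log(64N_0),\qquad
\lambda=\min\Big\{\frac{\delta^6}h,\ \frac{\zeta^2}{4u\,(300+\log(1/\zeta))^2}\Big\}.
\end{gather*}
The assumption on $h$ gives $N_0\le e^{ch}$, and hence $\lambda\in[\eps^c/h,\eps/h]$. Let
\[
\K=\{M\colon0\prec M\preceq\lambda I,\ \tr M\le1\}.
\]
For $M\succ0$, set $A(M)=\log(\lambda M^{-1})$ and define the score and the loss by
\[
s_M(z)=z^TA(M)z+\tr M,\qquad F(M)=\tr(\Sigma A(M))+\tr M .
\]
Both are nonnegative on $\K$, and $F(M)$ is the mean score of an inlier. The fluctuations of the score are governed by the seminorm $\|A\|_\Sigma=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F$. This seminorm is monotone on positive semidefinite matrices, and $\|I\|_\Sigma\le\sqrt\lambda$.

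We use three randomized procedures, which provide a crude estimate, an improvement step, and a pruning step. The probability statements below are made under the assumptions of Proposition~\ref{prop:flat}.

\begin{lemma}\label{lem:base}
In time $e^{ch}d^c$ one can compute $M_0\in\K$ with $M_0\succeq\frac{\lambda}{10d}I$ such that, with probability at least $\alpha/2$,
\begin{equation}
\|A(M_0)\|_\Sigma\le300\sqrt\lambda .
\label{eq:base}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:progress}
Given $M\in\K$ with $M\succeq\frac{\zeta\lambda}{10d}I$, one can compute at most $30d/\zeta$ matrices in $\K$ in time $e^{h/\eps^c}d^c$. If $\|M-\Sigma\|_1>\eps$, then with probability at least $\alpha\eta$ one of them has loss at most $F(M)-\eta^2$.
\end{lemma}

\begin{lemma}\label{lem:prune}
Given a finite set $\mathcal C\subset\K$ and $\rho\in(0,1)$, one can select at most $N_0$ of its elements in time $\poly(e^h,d,|\mathcal C|,1/\rho)$. Suppose that $M^*\in\mathcal C$ has $F(M^*)\le\Lambda$ and that $M_0\in\K$ satisfies \eqref{eq:base}. Then with probability at least $1-\rho$ some selected $M$ satisfies
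\[
F\big((1-\zeta)M+\zeta M_0\big)\le F(M^*)+13\zeta .
\]
\end{lemma}

We first combine the lemmas. Let $\mathcal B$ consist of the outputs of $\lceil6/\alpha\rceil$ independent runs of Lemma~\ref{lem:base}. With probability at least $0.95$, one of them satisfies \eqref{eq:base}, and we condition on this event. Set $t_*=\lceil2\Lambda/\eta^2\rceil+1$ and $\rho=1/(40t_*)$. Start from the list $\mathcal L_0=\{\min\{\lambda,1/d\}I\}$, whose element has loss at most $\Lambda$. For $t=0,\dots,t_*-1$, do the following with fresh samples.
\begin{enumerate}
\item Run Lemma~\ref{lem:progress} $\lceil\log(1/\rho)/(\alpha\eta)\rceil$ times on each $M\in\mathcal L_t$, and collect the outputs in $\mathcal C$.
\item Prune $\mathcal C$ by Lemma~\ref{lem:prune}.
\item Let $\mathcal L_{t+1}$ consist of all $(1-\zeta)M+\zeta M_0$ with $M$ selected and $M_0\in\mathcal B$.
\end{enumerate}
The algorithm returns the union of the lists. Each list has at most $N_0|\mathcal B|\le e^{ch}$ elements, and all of them are admissible inputs for Lemma~\ref{lem:progress}. This gives the stated list size and running time.

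Suppose that the element of $\mathcal L_t$ with the smallest loss has loss at most $\Lambda$ and is not within $\eps$ of $\Sigma$. Then, with conditional probability at least $1-2\rho$, the smallest loss decreases in this round by at least $\eta^2-13\zeta=\eta^2/2$. Since losses are nonnegative, there cannot be $t_*$ such decreases. So with probability at least $0.95-2\rho t_*=0.9$, some list contains a matrix within $\eps$ of $\Sigma$.

\subsection{Proof of Lemma~\ref{lem:base}}

Draw $x$ from $P$. For $1\le j\le j_0=\lceil\log_4d\rceil$, let $C_j$ and $R_j$ be as in Lemma~\ref{lem:cover} with $\tau_j=2^{-j}\lambda$, all computed from the same $x$. Set
\[
W=\frac1dI+\sum_{j=1}^{j_0}2^{-j}C_j,\qquad M_0=\frac15\big(W^{-1}+\lambda^{-1}I\big)^{-1}.
\]
Since $\tr W\le5$ and $W\succeq I/d$, we have $M_0\in\K$ and $M_0\succeq\frac\lambda{10d}I$.

Let $a_j=4^{-j}\lambda$. On the interval $a_j\le s\le a_{j-1}$, which has length $3a_j$, we have $(W+sI)^{-1}\preceq(2^{-j}C_j+a_jI)^{-1}=R_j/a_j$. On $0\le s\le a_{j_0}$, which has length at most $1/d$, we have $(W+sI)^{-1}\preceq dI$. Hence
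\[
A(M_0)=(\log5)I+\int_0^\lambda(W+sI)^{-1}ds\preceq3I+3\sum_{j=1}^{j_0}R_j .
\]
Now condition on $x$ being an inlier. Since $0\preceq R_j\preceq I$, $\Sigma\preceq\lambda I$, and $\tr\Sigma\le1$, we have for every $r\ge1$
\[
\|R_j\|_\Sigma=\|R_j^{1/2}\Sigma R_j^{1/2}\|_F
\le\|R_j^{1/2}\Sigma_{\le r}R_j^{1/2}\|_F+\|\Sigma-\Sigma_{\le r}\|_F
\le\sqrt{\lambda\tr(\Sigma_{\le r}R_j)}+\frac1{\sqrt r}.
\]
Take $r=\lceil2^{j/3}/\lambda\rceil$. As $h\le1/\lambda$, we get $\tau_j(r+h)\le3\cdot2^{-2j/3}$. Lemma~\ref{lem:cover} and Jensen's inequality give $\E\|R_j\|_\Sigma\le5\cdot2^{-j/6}\sqrt\lambda$. Summing over $j$ yields $\E\|A(M_0)\|_\Sigma\le150\sqrt\lambda$, and Markov's inequality completes the proof.

\subsection{Proof of Lemma~\ref{lem:progress}}

The following lemma, proved in Appendix~\ref{app:local}, treats the case in which the current estimate is the identity.

\begin{lemma}\label{lem:single}
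Let $h\ge1$ and $\delta\in(0,1/4]$, and let a distribution on $\R^p$ contain $\N(0,S)$ with weight $e^{-h}$. Set $\gamma^2=h/(\delta^2p)$. Let $C$ be the local covariance of $\lceil3pe^{5h/\delta^3}\rceil$ samples with radius $(1+2\delta)\sqrt p$, regularizer $1$, and probe $\gamma\sqrt t\,x$. Here $x\sim\N(0,S)$, $t$ is uniform on $[0,1]$, and $x$, $t$, and the samples are independent. Then $G=I-2(C+I)^{-1}$ satisfies $\|G\|\le1$ and
\[
\max\big\{|\tr(S-I)|,\ \E\tr(G(S-I))\big\}\ge\frac\delta3\Big(\|S-I\|_1-16\sqrt\delta\,p-\frac{3h}{\delta^5}\Big).
\]
\end{lemma}

For $a\ge0$, let $\mathcal E_a$ be spanned by the eigenvectors of $M$ with eigenvalues in $(\lambda\beta^{a+1},\lambda\beta^a]$. Only indices $a\le\log(10d/\zeta)/\log(1/\beta)$ occur. Let $\mathcal F_a=\mathcal E_a\oplus\mathcal E_{a+1}$. For a matrix $B$, write $B_{ab}$ for its blocks with respect to the $\mathcal E_a$, and $B_{[a]}$ for its compression to $\mathcal F_a$. We ignore trivial subspaces throughout.

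\paragraph*{Step 1, the error is visible within bands:}
Let $\Delta=\sum_a\|(\Sigma-M)_{[a]}\|_1$. We claim that
\begin{equation}
\|\Sigma-M\|_1\le2\Delta+8\sqrt\Delta+4\sqrt\beta .
\label{eq:bands}
\end{equation}
By polar decomposition, the $a$th block row of $\Sigma^{1/2}$ equals $(\Sigma_{aa})^{1/2}U_a$ with $U_aU_a^T=I$. Let $Y$ have block rows $M_{aa}^{1/2}U_a$, and put $\Sigma'=YY^T$. By (F6),
\[
\|\Sigma^{1/2}-Y\|_F^2\le\sum_a\|(\Sigma-M)_{aa}\|_1\le\Delta .
\]
Both $\Sigma^{1/2}$ and $Y$ have Frobenius norm at most one, so $\|\Sigma-\Sigma'\|_1\le2\sqrt\Delta$.

Let $\mathcal T(B)=\sum_{a\ge0}B_{[a]}-\sum_{a\ge1}B_{aa}$ be the block tridiagonal part of $B$. Splitting the first sum by the parity of $a$ shows that $\|\mathcal T(B)\|_1\le3\|B\|_1$. Since $\mathcal T(M)=M$,
\[
\Sigma-M=\mathcal T(\Sigma-M)+(\mathrm{id}-\mathcal T)(\Sigma-\Sigma')+(\mathrm{id}-\mathcal T)(\Sigma').
\]
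The first two terms have trace norm at most $2\Delta$ and $8\sqrt\Delta$. For $b\ge a+2$,
\[
\|\Sigma'_{ab}\|_1\le\tr(M_{aa}^{1/2})\,\|M_{bb}\|^{1/2}\le\beta^{(b-a-1)/2}\tr M_{aa}.
\]
The third term therefore has trace norm at most $2\sqrt\beta/(1-\sqrt\beta)\le4\sqrt\beta$. This proves \eqref{eq:bands}. As $4\sqrt\beta=\eps/2$, the assumption $\|\Sigma-M\|_1>\eps$ implies $\Delta\ge(\eps/20)^2$, that is, $\beta^2\Delta\ge45\sqrt\delta$.

\paragraph*{Step 2, a descent direction:}
Draw one sample $x$ from $P$. For each $a$, map $x$ and further samples to $\mathcal F_a$ by projecting and then multiplying by $M_{[a]}^{-1/2}$. The mapped inliers have covariance $S_a=M_{[a]}^{-1/2}\Sigma_{[a]}M_{[a]}^{-1/2}$. Compute the matrix of Lemma~\ref{lem:single} from the mapped points and call it $G^{(a)}$. Let $\kappa_a=\lambda\beta^{a+2}$, so that $\kappa_aI\preceq M_{[a]}\preceq\kappa_a\beta^{-2}I$. For every choice of $G_a\in\{I,-I,G^{(a)}\}$, form
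\[
H=\frac12\sum_a\kappa_aM_{[a]}^{-1/2}G_aM_{[a]}^{-1/2},
\]
where each term is extended by zero. Since $\beta\le1/3$, there are at most $30d/\zeta$ choices. Each term in the sum has norm at most one, and terms of equal parity act on orthogonal subspaces. Hence $\|H\|\le1$.

Condition on $x$ being an inlier. For each $a$, consider the option that maximizes $\E\tr(G_a(S_a-I))$. This choice does not depend on the samples. We have
\[
\kappa_a\|S_a-I\|_1\ge\beta^2\|(\Sigma-M)_{[a]}\|_1,\qquad
\sum_a\kappa_a\dim\mathcal F_a\le2\tr M\le2,\qquad\sum_a\kappa_a\le\lambda .
\]
Lemma~\ref{lem:single} and $3h\lambda/\delta^5\le3\delta\le\sqrt\delta$ now give
\[
\E\tr(H(\Sigma-M))=\frac12\sum_a\kappa_a\E\tr(G_a(S_a-I))
\ge\frac\delta6\big(\beta^2\Delta-33\sqrt\delta\big)\ge4\eta .
\]
As $\tr(H(\Sigma-M))\le2$, it follows that $\tr(H(\Sigma-M))\ge2\eta$ with conditional probability at least $\eta$.

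\paragraph*{Step 3, the update:}
For every $H$, set $M'=\exp(\log M+\eta H)$. The Golden--Thompson inequality and $e^{\eta H}\preceq I+\eta H+\eta^2I$ give $\tr M'\le\tr M+\eta\tr(MH)+\eta^2$. Therefore
\[
F(M')-F(M)\le-\eta\tr(H(\Sigma-M))+\eta^2,
\]
which is at most $-\eta^2$ on the event from Step~2.

We bring $M'$ into $\K$ without increasing its loss. First, we lower all eigenvalues above $\lambda$ to $\lambda$. In an eigenbasis of $M'$ with eigenvalues $m_i$, the loss is $\sum_i(\Sigma_{ii}\log(\lambda/m_i)+m_i)$. This is nondecreasing in $m_i$ for $m_i\ge\lambda$, because $\Sigma_{ii}\le\lambda$. Second, if the resulting matrix $M''$ has trace above one, we divide it by its trace. The derivative of $s\mapsto F(sM'')$ is $\tr M''-\tr\Sigma/s$, which is nonnegative for $s\ge1/\tr M''$. This completes the proof.

\subsection{Proof of Lemma~\ref{lem:prune}}

Draw $n=\lceil(16N_0/\alpha)^2\log(4|\mathcal C|/\rho)\rceil$ samples $z_i$ and give each the level $b_i=\Lambda+1$. As long as some $M\in\mathcal C$ satisfies $s_M(z_i)\le b_i-\zeta$ for at least $\alpha n/4$ indices, select it and replace every $b_i$ by $\min\{b_i,s_M(z_i)\}$. The levels stay nonnegative, and each selection lowers their sum by at least $\alpha\zeta n/4$. So at most $N_0$ matrices are selected.

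Consider the event that a sample $z$ is an inlier with $s_{M^*}(z)\le F(M^*)$. By (F2), it has probability at least $\alpha/2$. Consider also, for each $M\in\mathcal C$, the event that $z$ is an inlier with $s_M(z)\le F(M^*)+\zeta$. By Hoeffding's inequality, with probability at least $1-\rho$ the empirical frequencies of all these events are within $\alpha/(16N_0)$ of their probabilities. We assume that this is the case.

At least $3\alpha n/8$ samples are inliers with $s_{M^*}(z_i)\le F(M^*)$. At termination, at least $\alpha n/8$ of them satisfy
\[
b_i<s_{M^*}(z_i)+\zeta\le F(M^*)+\zeta<\Lambda+1 .
\]
Each such level is the score of a selected matrix. One selected $M$ accounts for at least $\alpha n/(8N_0)$ of them. For this $M$ and $z\sim\N(0,\Sigma)$, we conclude that
\begin{equation}
\PR{s_M(z)\le F(M^*)+\zeta}\ge\frac1{16N_0}.
\label{eq:rare}
\end{equation}

Let $\tilde M=(1-\zeta)M+\zeta M_0\in\K$. By the operator monotonicity of the logarithm,
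\[
A(\tilde M)\preceq A(M)+2\zeta I
\qquad\text{and}\qquad
0\preceq A(\tilde M)\preceq A(M_0)+\log(1/\zeta)I .
\]
The second relation, \eqref{eq:base}, and the choice of $\lambda$ give $2\sqrt u\,\|A(\tilde M)\|_\Sigma\le\zeta$. Also $\lambda u\le1$. By (F3), each of the events $s_{\tilde M}(z)<F(\tilde M)-\zeta$ and $\|z\|^2>5$ has probability at most $e^{-u}=1/(64N_0)$. Some $z$ in the event \eqref{eq:rare} therefore avoids both. For this $z$,
\[
F(\tilde M)\le s_{\tilde M}(z)+\zeta\le s_M(z)+2\zeta\|z\|^2+2\zeta\le F(M^*)+13\zeta .
\]

\section{Proof of Lemmas~\ref{lem:cover} and~\ref{lem:single}}\label{app:local}

Both lemmas follow from \eqref{eq:basic} and one upper bound on $\Phi$.

\begin{lemma}\label{lem:upper}
Let the points in Definition~\ref{def:local} be independent samples from a distribution $P$ that contains $\N(0,S)$ with weight $e^{-h}$. Let $w$ satisfy $\|Sw\|+\sqrt{\tr S}\le b$, and set
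\[
q=w^TSw,\qquad \psi=h+q/2+2\sqrt q+\log4 .
\]
If $n\ge b^2e^\psi/\tau$, then every fixed $\xi$ satisfies
\[
\E\Phi(\xi)\le\psi+\frac12\Big(\frac{\|\xi-Sw\|}{\sqrt\tau}+1\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $Z\sim\N(0,S)$. The event $\{\|Z\|^2\le\tr S,\ |\ip wZ|\le2\sqrt q\}$ is symmetric, and it has probability at least $1/4$ by (F2) and Chebyshev's inequality. Let $\nu$ be the law of $Sw+Z$ given this event. Then $\nu$ has mean $Sw$ and is supported in the ball of radius $b$. The density of $\N(Sw,S)$ with respect to $\N(0,S)$ at the point $Sw+Z$ is $e^{q/2+\ip wZ}$. Hence $\nu\le e^\psi P$.

Before truncation, mark each sample $z_i$ independently with probability $e^{-\psi}\frac{d\nu}{dP}(z_i)$. The number of marked samples is binomial with parameters $n$ and $e^{-\psi}$. Given the marks, these samples are independent with law $\nu$, so truncation does not affect them. Let $\mathcal I$ consist of $0$ and the marked indices, and let $\bar z$ be the average of the $z_i$ over $\mathcal I$. Then
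\[
\E\frac1{|\mathcal I|}\le\frac{e^\psi}{n+1},\qquad
\E\|\bar z-Sw\|^2\le b^2\,\E\frac1{|\mathcal I|}\le\tau .
\]
By Jensen's inequality, the sum in \eqref{eq:phi} is at least $|\mathcal I|e^{\ip v{\bar z}}$. Maximizing over $v$ gives
\[
\Phi(\xi)\le\log\frac{n+1}{|\mathcal I|}+\frac{\|\xi-\bar z\|^2}{2\tau}.
\]
We take expectations, using Jensen's inequality for the first term and Minkowski's for the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

Write $x=\sum_i\sqrt{s_i}\,g_ie_i$, where $s_1\ge s_2\ge\cdots$ are the eigenvalues of $\Sigma$, the $e_i$ are orthonormal eigenvectors, and the $g_i$ are independent standard Gaussians. Let $x'$ be the sum of the terms with $i\le r$, and set
\[
\xi=\sqrt{h\tau}\,x,\qquad\varrho^2=\|x'\|^2+\frac1h\sum_{i\le r}g_i^2 .
\]
Since $\Phi$ is convex and nonnegative, $\ip{\nabla\Phi(\xi)}{x'}\le\varrho\,\Phi(\xi+x'/\varrho)$.

The vector $x'/\varrho$ has norm at most one and equals $\Sigma w$ for some $w$ with $w^T\Sigma w\le h$. Conditionally on $x$, Lemma~\ref{lem:upper} thus applies with $\psi\le5h$ and gives
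\[
\E[\Phi(\xi+x'/\varrho)\mid x]\le5h+\tfrac12(\sqrt h\|x\|+1)^2\le h(6+\|x\|^2).
\]
We have $\E\varrho^2\le1+r/h$ and $\E\|x\|^4\le3$. By the Cauchy--Schwarz inequality,
\[
\E\ip{\nabla\Phi(\xi)}{x'}\le(6+\sqrt3)\sqrt{h(r+h)} .
\]
Finally, $\nabla\Phi$ is Lipschitz, so integration by parts in the $g_i$ with $i\le r$ and \eqref{eq:basic} give
\[
\E\ip{\nabla\Phi(\xi)}{x'}=\sqrt{h\tau}\;\E\tr\big(\Sigma_{\le r}\nabla^2\Phi(\xi)\big)=\sqrt{h/\tau}\;\E\tr(\Sigma_{\le r}R).
\]
The last two displays prove the lemma.

\subsection{Proof of Lemma~\ref{lem:single}}

The eigenvalues of $G$ are $(y-1)/(y+1)$, where $y\ge0$ runs over the eigenvalues of $C$. So $\|G\|\le1$. Since $(y-1)/(y+1)\le(y-1)/2$, we also obtain from \eqref{eq:basic} that
\begin{equation}
\tr G\le\tfrac12(\tr C-p)\le\tfrac52\delta p .
\label{eq:trg}
\end{equation}
If $|\tr S-p|>\delta p$, then $|\tr S-p|\ge\frac\delta3(\tr S+p)\ge\frac\delta3\|S-I\|_1$ and we are done. So assume $|\tr S-p|\le\delta p$, which implies $\|S-I\|_1\le3p$. We may also assume that $p\ge h/\delta^5$ and $\|S-I\|_1\ge16\sqrt\delta\,p$, since otherwise the claimed lower bound is negative.

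We bound $\E\Phi(\gamma x)$ by applying Lemma~\ref{lem:upper} conditionally on $x$. If $\|x\|^2\le p/\delta$, take $w=\gamma(S+I)^{-1}x$. Then
\[
\gamma x-Sw=w,\qquad q+\|w\|^2=\gamma^2x^T(S+I)^{-1}x,\qquad
\max\{2\sqrt q,\|w\|,\|Sw\|\}\le\gamma\|x\| .
\]
Moreover, $\gamma^2\|x\|^2\le h/\delta^3\le\delta^2p$. Hence $\|Sw\|+\sqrt{\tr S}\le(1+2\delta)\sqrt p$ and $\psi\le5h/\delta^3$, so the lemma applies and gives
\[
\E[\Phi(\gamma x)\mid x]\le3h+\tfrac12\gamma^2x^T(S+I)^{-1}x+2\gamma\|x\| .
\]
If $\|x\|^2>p/\delta$, take $w=0$ to get the bound $3h+\frac12\gamma^2\|x\|^2+\gamma\|x\|$. By (F1), this case contributes at most $3(\tr S)^2\delta/p\le5\delta p$ to $\E\|x\|^2$. Altogether,
\[
\frac2{\gamma^2}\E\Phi(\gamma x)\le\tr(S(S+I)^{-1})+\frac{6h}{\gamma^2}+\frac{4\sqrt{\tr S}}\gamma+5\delta p
\le\tr(S(S+I)^{-1})+11\delta p .
\]
For fixed samples, integration by parts gives $\frac{d}{dt}\E\Phi(\gamma\sqrt t\,x)=\frac{\gamma^2}2\E\tr(S\nabla^2\Phi(\gamma\sqrt t\,x))$. We integrate over $t\in[0,1]$, average over the samples, and use \eqref{eq:basic} to obtain
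\begin{equation}
\E\tr(S(C+I)^{-1})=\frac2{\gamma^2}\E[\Phi(\gamma x)-\Phi(0)]\le\tr(S(S+I)^{-1})+11\delta p .
\label{eq:key}
\end{equation}
Let $s_i$ be the eigenvalues of $S$. By \eqref{eq:key},
\[
\E\tr(GS)\ge\sum_i\frac{s_i(s_i-1)}{s_i+1}-22\delta p
=\frac{\tr S-p}2+\sum_i\frac{(s_i-1)^2}{2(s_i+1)}-22\delta p .
\]
By the Cauchy--Schwarz inequality, the last sum is at least $\|S-I\|_1^2/(2\tr S+2p)\ge\|S-I\|_1^2/(5p)$. Subtracting \eqref{eq:trg} and using $\|S-I\|_1\ge16\sqrt\delta\,p$, we conclude that
\[
\E\tr(G(S-I))\ge\frac{\|S-I\|_1^2}{5p}-25\delta p\ge\frac{\|S-I\|_1^2}{10p}\ge\frac\delta3\|S-I\|_1 .
\]

\section{Supplementary results}\label{app:supp}

This appendix states the known results used in the proofs.

\begin{itemize}
\item[(F1)] Every Gaussian vector $Z$ satisfies $\E\|Z\|^4\le3(\E\|Z\|^2)^2$.

\item[(F2)] If $Z$ is Gaussian and $f$ is convex with $f(Z)$ integrable, then $\PR{f(Z)\le\E f(Z)}\ge1/2$ \cite{kwapien}.

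\item[(F3)] Let $g\sim\N(0,I)$, $B\succeq0$, and $u>0$. Each of the events
\[
g^TBg<\tr B-2\|B\|_F\sqrt u\qquad\text{and}\qquad g^TBg>\tr B+2\|B\|_F\sqrt u+2\|B\|u
\]
has probability at most $e^{-u}$ \cite[Lemma~1]{laurent}.

\item[(F4)] Let $Z\sim\N(0,S)$ with $\|S\|\le\lambda$. By Gaussian concentration and the Poincar\'e inequality \cite{boucheron}, the variable $\chi=\|Z\|-\sqrt{\tr S}$ satisfies $\mathrm P[|\chi|>\sqrt\lambda(1+t)]\le2e^{-t^2/2}$ for all $t>0$. So does $\chi=\ip vZ$ for a unit vector $v$. By a union bound, any $n$ random variables with this tail bound, however dependent, satisfy $\E\max_i\chi_i^2\le c\lambda\log(2n)$.

\item[(F5)] If $\nu$ is $\N(0,S)$ conditioned on a set of measure $p>0$, then $W_2^2(\nu,\N(0,S))\le2\|S\|\log(1/p)$. This is a special case of Talagrand's transportation inequality \cite{talagrand}.

\item[(F6)] For $A,B\succeq0$, we have $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ \cite{powers}.
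\end{itemize}

We also used the operator monotonicity of the logarithm, the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A$ and $B$, and the fact that passing to a block diagonal part does not increase the trace norm. These can be found in \cite{bhatia}.

\end{document}
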